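# THE ORDER OF THE DUAL ESTIMATE OF AFFINE SCALING FOR DEGENERATE LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a nondegenerate linear programming (LP) problem, the least squares dual estimate is accurate to second order in the primal error. We determine what remains of this property for degenerate problems which have an interior point and an optimal solution. The error is measured from the analytic center of the dual optimal face. Along the affine scaling iterates with a fixed step fraction $\alpha$, the estimate is of second order for all problems and starting points if and only if $\alpha\le 2-\sqrt2$. For $2-\sqrt2<\alpha<2/3$ we find the order explicitly. It is attained from almost every starting point, unless the degeneracy at the optimal face consists only of repeated constraints. At $\alpha=2/3$ the error is $O(k^{-2})$ after $k$ iterations, and we find the best constant for the relative error. For every $\alpha<2/3$, any prescribed order is reached by combining consecutive estimates with weights independent of the problem.

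## § 1. Introduction

Each iteration of Dikin's affine scaling method [2] produces a weighted least squares estimate of the dual solution. Wei [12] showed that, for a nondegenerate problem, this estimate has error $O(\delta^2)$ at distance $\delta$ from the optimal solution, and based a finite stopping rule on this fact. We ask whether the estimate is still of second order when the problem is degenerate.

Its convergence is well understood. Adler and Monteiro [1] showed that along the continuous trajectories it tends to the analytic center of the dual optimal face. Tsuchiya and Muramatsu [10] proved the same for the iterates with step fraction $\alpha\le2/3$ (see also [6]), and Hall and Vanderbei [4] showed that $2/3$ cannot be increased. The closest work to ours is that of Tsuchiya and Monteiro [9]. They related the iteration to Newton's method for an analytic center, and obtained superlinear primal and dual convergence by varying the step fraction. The linear part of Lemma 3.6 below expresses their observation. To our knowledge, the order of the dual estimate for a fixed step fraction has not been determined, and the threshold $2-\sqrt2$ has not appeared.

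Section 2 expands the estimate near the optimal face, and characterizes the problems for which Wei's conclusion holds at all nearby interior points. Section 3 finds the order along the iterates for every $\alpha\le2/3$. Section 4 raises the order by extrapolation when $\alpha<2/3$.

## § 2. The Dual Estimate near the Optimal Face

Consider the problem

$$\text{Minimize } c^Tx\quad\text{subject to } Ax=b,\quad x\ge0, \tag{2.1}$$

where $A$ is $m\times n$ of rank $m$. **Throughout the paper we assume** that there is an interior point (a feasible $x>0$), that the optimal value $z^*$ is finite, and that the objective is not constant on the feasible region. For an interior point $x$, put $D=\operatorname{diag}(x)$ and

$$\bar y=(AD^2A^T)^{-1}AD^2c,\qquad \bar v=c-A^T\bar y,\qquad d=D^2\bar v. \tag{2.2}$$

The components of $\bar v$ are the quasi-Lagrange multipliers of [12]. We have $Ad=0$.

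Let $N$ index the variables which vanish on the optimal face, let $B$ be its complement, and let $q=|N|\ge1$. If $B$ is empty, the terms involving it are omitted. The dual optimal face is bounded and contains a strictly complementary solution. Its *analytic center* $y^*$ maximizes $\sum_{j\in N}\log(c-A^Ty)_j$ on that face. Thus $v^*=c-A^Ty^*$ satisfies $v_B^*=0$ and $v_N^*>0$.

Norms are Euclidean, $e$ is the vector of ones, and products of vectors are componentwise. The sign $\asymp$ means that a ratio lies between two positive constants. Since $A$ has full rank, $\|\bar y-y^*\|\asymp\|\bar v-v^*\|$. Define

$$L=\{v_N^*u_N: Au=0\},\qquad H=\{h\in L:e^Th=0\},\qquad Q(h)=(I-\Pi)h^2, \tag{2.3}$$

where $\Pi$ is the orthogonal projection onto $L$. Stationarity at $y^*$ says that $A_N(1/v_N^*)$ is in the range of $A_B$, that is, $e\in L$. For an interior point $x$, define

$$\mu=\frac{c^Tx-z^*}{q},\qquad h=\frac{v_N^*x_N}{\mu}-e\in H,\qquad \sigma=\frac{\bar v_N}{v_N^*}-e. \tag{2.4}$$

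So $\sigma$ is the vector of relative errors of the positive multipliers.

**Definition.** *Call $i,j\in N$ equivalent if $x_i$ and $x_j$ are proportional on the feasible region. The problem satisfies the condition S if the number of equivalence classes is $\dim L$.*

Here $\dim L$ is the codimension of the optimal face in the feasible region. Hence S means that the constraints active on the optimal face become independent once repetitions are removed. It holds for every nondegenerate problem.

**Theorem 2.1.** *Let $x^*$ lie in the relative interior of the optimal face. For interior points $x$ with $\|x-x^*\|$ and $\|h\|$ sufficiently small,*

$$\sigma=-Q(h)+O(\|h\|^3+\mu^2),\qquad \bar v_B=O(\mu^2). \tag{2.5}$$

**Theorem 2.2.** *Let $x^*$ be as in Theorem 2.1. If S holds, then $\bar y-y^*=O(\|x-x^*\|^2)$ for all interior points $x$ near $x^*$. If S fails, then $\bar y$ has no limit as $x\to x^*$ through interior points.*

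In all proofs we replace $c$ by $v^*$ and rescale $x_j$ to $v_j^*x_j$ for $j\in N$. This leaves $\bar y-y^*$, $L$, $\mu$, $h$ and $\sigma$ unchanged, and commutes with the algorithm of § 3. We may therefore assume

$$c_B=v_B^*=0,\qquad c_N=v_N^*=e,\qquad x_N=\mu(e+h).$$

For $x_B>0$ and $w\in L$, let $R(x_B)w$ be the solution $u$ of $A_Bu=-A_Nw$ which minimizes $\|D_B^{-1}u\|$. It is linear in $w$ and analytic in $x_B$. Put $G=R^TD_B^{-2}R:L\to L$. Two lemmas are needed.

**Lemma 2.3.** *At every interior point,*

$$d_B=Rd_N,\qquad \Pi\bar v_N+Gd_N=e. \tag{2.6}$$

*Proof.* The vector $\bar v-c$ is orthogonal to $\ker A$. In particular, $D_B^{-2}d_B=\bar v_B$ is orthogonal to $\ker A_B$. Together with $Ad=0$, this characterizes $d_B$ as $Rd_N$. Orthogonality of $\bar v-c$ to $(Rw,w)$ for all $w\in L$ gives the second equation. ∎

**Lemma 2.4.** *The condition S holds if and only if $Q$ vanishes identically on $H$.*

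*Proof.* The vectors $x_N$ with $x$ feasible span $L$, and $e\in L$. So two indices are equivalent exactly when the corresponding coordinates agree on $L$. Hence S says that $L$ contains every vector which is constant on the classes. In that case $L$ is closed under squaring, and $Q=0$ on $H$.

Conversely, if $Q=0$ on $H$, then $L=\mathbb Re+H$ is closed under squaring, and hence under products. Choose $u\in L$ with distinct values on distinct classes. By interpolation, the indicator vector of each class is a polynomial in $u$, so it lies in $L$. ∎

*Proof of Theorem 2.1.* Write $Z=\operatorname{diag}(e+h)$ and $d_N=\mu^2w$. Then (2.6) becomes

$$(\Pi Z^{-2}+\mu^2G)w=e,\qquad w\in L.$$

The operator is the identity on $L$ when $\mu=0$ and $h=0$. So $w$ is analytic in $(x_B,\mu,h)$ near $(x_B^*,0,0)$. Put $w=e+2h+r$. Since $Z^{-2}(e+2h)=e-Z^{-2}h^2$, we have

$$(\Pi Z^{-2}+\mu^2G)r=\Pi Z^{-2}h^2-\mu^2G(e+2h),$$

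and consequently

$$r=\Pi h^2+O(\|h\|^3+\mu^2). \tag{2.7}$$

Now (2.5) follows from

$$\bar v_N=Z^{-2}w=e+Z^{-2}(r-h^2),\qquad \bar v_B=\mu^2D_B^{-2}Rw. \tag{2.8}$$

∎

*Proof of Theorem 2.2.* Suppose S holds. Both $x_N$ and $d_N$ are constant on the classes, so $\bar v_N=d_N/x_N^2$ lies in $L$. By (2.6), $\bar v_N-e=-G(x_N^2\bar v_N)$. Thus $\bar v_N$ is bounded near $x^*$, and equals $e+O(\|x_N\|^2)$. Also $\bar v_B=D_B^{-2}Rd_N=O(\|x_N\|^2)$.

Suppose S fails, and choose $g\in H$ with $Q(g)\ne0$. For small fixed $t$, approach $x^*$ along the interior points

$$x^*+\mu\,\big(R(x_B^*)(e+tg),\ e+tg\big),\qquad \mu\downarrow0.$$

Then $\sigma$ tends to $-t^2Q(g)+O(t^3)$, which depends on $t$. ∎

## § 3. The Order along the Iterates

Fix $\alpha\in(0,1)$ and an interior point $x^{(0)}$. Algorithm A of [12] is

$$x^{(k+1)}=T(x^{(k)}),\qquad T(x)=x-\frac{\alpha\,d}{\max_j x_j\bar v_j}. \tag{3.1}$$

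The denominator is positive, because $c^Td>0$ and $z^*$ is finite. We write $\bar y^{(k)},\mu_k,h_k,\sigma_k$ for the quantities at $x^{(k)}$. We use the following known result.

**Theorem 3.1** (Tsuchiya and Muramatsu [10]). *If $\alpha\le2/3$, then $x^{(k)}$ converges to a point $x^*$ in the relative interior of the optimal face, and $\bar y^{(k)}\to y^*$.*

Put $\delta_k=\|x^{(k)}-x^*\|$ and

$$\beta=1-\alpha,\qquad \lambda=\frac{1-2\alpha}{1-\alpha},\qquad \rho=|\lambda|,\qquad \theta=\max(\beta,\rho). \tag{3.2}$$

Then $\theta<1$ exactly when $\alpha<2/3$. The inequality $\rho\le\beta$ reads $|1-2\alpha|\le(1-\alpha)^2$, and holds exactly when $\alpha\le2-\sqrt2$. Null sets refer to Lebesgue measure on the affine space $\mathcal A=\{x:Ax=b\}$.

**Theorem 3.2.** *Let $0<\alpha<2/3$. For every starting point, $\delta_k\asymp\beta^k$ and $\bar y^{(k)}-y^*=O(\delta_k^{\omega})$, where*

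$$\omega=\begin{cases}2,&\alpha\le2-\sqrt2,\\[4pt] \dfrac{2\log(2\alpha-1)}{\log(1-\alpha)}-2,&2-\sqrt2<\alpha<2/3.\end{cases} \tag{3.3}$$

*In the second case $0<\omega<2$, and for every problem which fails S,*

$$\|\bar y^{(k)}-y^*\|\asymp\delta_k^{\omega}$$

*for almost every starting point.*

**Theorem 3.3.** *Let $\alpha=2/3$. For every starting point, $\delta_k^{1/k}\to1/3$ and $\bar y^{(k)}-y^*=O(k^{-2})$. Moreover, $k^2\sigma_k$ converges, and*

$$\lim_{k\to\infty}k^2\,\frac{\|\sigma_k\|}{\sqrt q}\le\frac1{72}. \tag{3.4}$$

*For every problem which fails S, this limit is positive on a nonempty open set of starting points. No constant smaller than $1/72$ is valid for all problems.*

An example which fails S is

$$\text{Minimize } x_1+x_2+x_3+x_4\quad\text{subject to } x_1+x_2-x_3-x_4=0,\quad x\ge0. \tag{3.5}$$

Here $v^*=e$ and $\dim L=3$, but there are four classes. For each $\alpha>2/3$, Hall and Vanderbei [4] give a run whose dual estimates do not converge. We therefore have the following consequence.

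**Corollary 3.4.** *Let $0<\alpha<1$. The iterates converge and satisfy $\bar y^{(k)}-y^*=O(\delta_k^2)$, for all problems satisfying the assumptions of § 2 and all starting points, if and only if $\alpha\le2-\sqrt2$.*

The loss of order occurs parallel to the dual optimal face. For every $\alpha\le2/3$, the distance from $\bar y^{(k)}$ to that face remains $O(\delta_k^2)$, since $\bar v_B=O(\mu^2)$ and $\bar v_N$ has a positive limit.

The proofs rest on three lemmas. The first is known from [6, 10], and we include a short derivation from Theorem 3.1.

**Lemma 3.5.** *If $\alpha\le2/3$, then $h_k\to0$.*

*Proof.* Let $M_k=\max_{j\in N}x_j^{(k)}$ and $t_k=\min_{j\in N}x_j^{(k)}/M_k$. We have $\bar v_N\to e$, and $x_B\bar v_B=O(M_k^2)$ by (2.6). Hence, with $\varphi(u)=u(1-\alpha u)$,

$$x_j^{(k+1)}=(1+o(1))\,M_k\,\varphi(x_j^{(k)}/M_k),\qquad j\in N.$$

By concavity of $\varphi$,

$$t_{k+1}\ge(1-o(1))\,t_k\psi(t_k),\qquad \psi(t)=\frac{\min\{1-\alpha t,\ (1-\alpha)/t\}}{\max_{t\le u\le1}\varphi(u)}.$$

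The function $\psi$ extends continuously to $[0,1]$, and $\psi(1)=1$. If $t<1$ and $t\le u\le1$, then $\varphi(u)<1-\alpha t$. Also $t\varphi(u)<1-\alpha$, because $u^2(1-\alpha u)$ is strictly increasing on $[0,1]$. Thus $\psi>1$ on $[0,1)$.

Fix $\varepsilon\in(0,1)$. For large $k$, the ratio $t_{k+1}/t_k$ is at least $1-\varepsilon$, and it exceeds a fixed number greater than one whenever $t_k\le1-\varepsilon$. So $\liminf t_k\ge(1-\varepsilon)^2$. Hence $t_k\to1$, which is the assertion. ∎

Next we choose coordinates. Put

$$p=x_B-R(x_B)x_N,\qquad \zeta=(\mu,h),\qquad \xi=(p,\zeta).$$

Then $A_Bp=b$. The point $(p,0)$ is a weighted projection of the kind used for finite termination [5].

Let $(\hat p,0)$ be an optimal solution with $\hat p>0$. At this point the map $x\mapsto(p,x_N)$ has derivative $u\mapsto(u_B-R(\hat p)u_N,u_N)$, which is an isomorphism from $\ker A$ onto $\ker A_B\times L$. By the inverse function theorem and (2.8), $x$ and $\bar y$ are analytic functions of $\xi$ near $(\hat p,0,0)$. The part $\mu>0$ of this neighborhood is a coordinate chart for an open set of interior points. For $\alpha\le2/3$, Theorem 3.1 and Lemma 3.5 give $\xi_k\to(x_B^*,0,0)$.

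**Lemma 3.6.** *Near $(\hat p,0,0)$, one iteration has the form*

$$\xi^+=(p,\ \beta\mu,\ \lambda h)+E(\xi),\qquad E(\xi)=F\big(\xi,\max_{j\in N}s_j(\xi)\big). \tag{3.6}$$

*The functions $s_j$ are analytic and vanish at $\zeta=0$. The function $F(p,\zeta,s)$ is analytic, and every term of its Taylor series has degree at least two in $(\zeta,s)$. Furthermore,*

$$E(\xi)=O(\|\zeta\|^2),\qquad \mu^+=\beta\mu\,(1+O(\|\zeta\|)),\qquad x^+-x=O(\mu), \tag{3.7}$$

*and, with $t=\max(\|\zeta\|,\|\zeta'\|)$,*

$$\|E(\xi)-E(\xi')\|\le C\big(t\|\zeta-\zeta'\|+t^2\|p-p'\|\big). \tag{3.8}$$

*Proof.* By (2.8), $x_j\bar v_j=O(\mu^2)$ for $j\in B$, while for $j\in N$,

$$x_j\bar v_j=\mu(1+s_j),\qquad s_j=\frac{h_j+r_j}{1+h_j}=h_j+O(\|\zeta\|^2).$$

Put $s=\max_js_j$ and $\tau=\alpha/(1+s)$. Then

$$x_N^+=\mu(e+h-\tau w),\qquad x_B^+=x_B-\tau\mu R(x_B)w.$$

With $\bar r=e^Tr/q$, it follows that

$$\mu^+=(1-\tau-\tau\bar r)\mu,\qquad h^+=\frac{(1-2\tau)h-\tau(r-\bar re)}{1-\tau-\tau\bar r}, \tag{3.9}$$

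$$p^+=p+\big(R(x_B)-R(x_B^+)\big)x_N^+=p+O(\mu^2).$$

Regard $s$ as an independent variable. These expressions are analytic, $r=O(\|\zeta\|^2)$, and $\tau=\alpha+O(|s|)$. This gives (3.6) and (3.7).

Where $\zeta$ and $s$ are $O(t)$, the derivatives of $F$ in $(\zeta,s)$ are $O(t)$ and its derivatives in $p$ are $O(t^2)$. Also $|s_j(\xi)-s_j(\xi')|\le C(\|\zeta-\zeta'\|+t\|p-p'\|)$, and the maximum of the $s_j$ obeys the same bound. This gives (3.8). ∎

The last lemma transfers local statements to almost every starting point. It uses the following theorem of Stewart [8], which goes back to Dikin (see [11]): *if $W$ has full column rank, the matrices $W(W^T\Delta W)^{-1}W^T\Delta$ are bounded over all positive diagonal $\Delta$.*

**Lemma 3.7.** *For every $\alpha\in(0,1)$, the inverse image under $T$ of a null set is a null set.*

*Proof.* At each interior point, $T$ agrees with one of the rational maps

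$$T_i(x)=x-\alpha V(x),\qquad V(x)=x_i\,d(x)/d_i(x),$$

where $d_i\not\equiv0$. It suffices to show that the Jacobian determinant of such a map on $\mathcal A$ is not identically zero, for then $T_i$ is a local diffeomorphism outside a null set. The determinant is rational, so we may test it at points of $\mathcal A$ with nonzero components of either sign.

Let the columns of $W$ be a basis of $\ker A$, and put

$$K=W(W^TD^{-2}W)^{-1}W^T,\qquad P=KD^{-2}.$$

Then $d=Kc$ and $\bar v=P^Tc$. Apply the Cauchy–Binet formula to the adjugate of $W^TD^{-2}W$. It shows that $K$ is a linear combination of matrices $ff^T$, where $f$ spans a line $\{u\in\ker A:u_J=0\}$ and $J$ indexes $n-m-1$ independent rows of $W$. Since $d_i\not\equiv0$, one such $f$ has $f_i\ne0$ and $c^Tf\ne0$.

For the corresponding $J$, choose $\hat x\in\mathcal A$ with $\hat x_J=0$. After moving along $f$, we may assume that $\hat x_j\ne0$ whenever $f_j\ne0$. Let $x\to\hat x$ through points of $\mathcal A$ with nonzero components. By Stewart's theorem we may assume $P\to P_0$. Then $K\to K_0=P_0\hat D^2$, where $\hat D=\operatorname{diag}(\hat x)$.

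The matrix $K_0$ is symmetric, its range lies in $\ker A$, and its columns in $J$ vanish. Hence $K_0$ is a multiple of $ff^T$. It is not zero, since $P_0f=f$ and $f$ is in the range of $\hat D^2$. Thus $d$ tends to a nonzero multiple of $f$, and $d_i$ has a nonzero limit.

Differentiating $W^TD^{-2}d=W^Tc$ shows that the derivative of $d$ is $2PD\operatorname{diag}(\bar v)$. This converges, and the range of its limit lies in

$$\operatorname{range}(P_0\hat D)=\operatorname{range}(K_0)=\mathbb Rf.$$

So the derivative of $V$ on $\ker A$ converges to a map $\Lambda$ with range in $\mathbb Rf$. Since $V_i(x)=x_i$ and $f_i\ne0$, we have $\Lambda f=f$. The Jacobian determinant therefore tends to $\det(I-\alpha\Lambda)=1-\alpha\ne0$. ∎

*Proof of Theorem 3.2.* For all $\alpha\le2/3$, (3.7) gives $\mu_{k+1}/\mu_k\to\beta$ and $\delta_k\le C\sum_{l\ge k}\mu_l$. Since also $\|x_N\|\ge\sqrt q\,\mu$,

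$$\delta_k\asymp\mu_k. \tag{3.10}$$

Let $\alpha<2/3$. For large $k$,

$$\|\zeta_{k+1}\|\le(\theta+C\|\zeta_k\|)\|\zeta_k\|. \tag{3.11}$$

Hence $\sum\|\zeta_k\|<\infty$. Multiplying the inequalities (3.11) now gives $\zeta_k=O(\theta^k)$, and (3.7) shows that $\mu_k/\beta^k$ has a positive limit. By (2.5),

$$\bar y^{(k)}-y^*=O(\theta^{2k})=O(\delta_k^\omega),\qquad \omega=\frac{2\log\theta}{\log\beta}.$$

This is (3.3).

Now let $2-\sqrt2<\alpha<2/3$, so that $\beta<\rho=\theta$. By (3.6), the increments of $\lambda^{-k}h_k$ are $O(\rho^k)$. So there is $g\in H$ with $h_k=\lambda^kg+O(\rho^{2k})$, and

$$\sigma_k=-\rho^{2k}Q(g)+O(\rho^{3k}+\beta^{2k}). \tag{3.12}$$

It remains to show that, if S fails, $Q(g)\ne0$ for almost every starting point.

Let $U$ be a ball of small radius $\varepsilon$ about $(\hat p,0,0)$. Induction using (3.7) and (3.11) shows that an orbit of (3.6) starting in $U$ satisfies $\|\zeta_k\|\le2\varepsilon\rho^k$ and $p_k-p_0=O(\varepsilon^2)$. In particular it stays where Lemma 3.6 applies. For two such orbits, put

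$$b_k=\|p_k-p_k'\|+\rho^{-k}\|\zeta_k-\zeta_k'\|.$$

By (3.8), with constants independent of $\varepsilon$,

$$\|E(\xi_k)-E(\xi_k')\|\le C_1\varepsilon\rho^{2k}b_k,\qquad b_{k+1}\le(1+C_2\varepsilon\rho^k)b_k.$$

Thus $b_k\le2b_0$ for small $\varepsilon$. If $E_h$ denotes the $h$-component of $E$, then

$$g(\xi_0)-h_0=\sum_{k\ge0}\lambda^{-k-1}E_h(\xi_k),$$

and this function has Lipschitz constant $O(\varepsilon)$ on $U$. For small $\varepsilon$, the map $(p,\mu,h)\mapsto(p,\mu,g)$ is therefore injective on $U$, with a Lipschitz inverse. By Lemma 2.4, $Q$ is a nonzero polynomial map on $H$, so its zero set has measure zero in $H$. Hence the points of $U$ with $Q(g)=0$ form a null set.

Countably many such balls cover all the points $(\hat p,0,0)$, and every run of the algorithm enters one of them. Shifting the iteration index multiplies $g$ by a nonzero number. So the starting points with $Q(g)=0$ lie in countably many inverse images of null sets under powers of $T$. By Lemma 3.7 they form a null set. ∎

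*Proof of Theorem 3.3.* By (3.7) and (3.10), $\delta_k^{1/k}\to1/3$. Let $a(h)=\max_jh_j-\min_jh_j$, which is a norm on $H$, and let $\Pi_H$ be the orthogonal projection onto $H$. Substitute (2.7) and $\tau=\frac23(1-\max_jh_j)+O(\|\zeta\|^2)$ into (3.9). This gives

$$h^+=-h+6(\max_jh_j)\,h-2\Pi_Hh^2+O(\|h\|^3+\mu^2).$$

When this formula is applied twice, the terms in $\Pi_Hh^2$ cancel:

$$h^{++}=(1-6a(h))\,h+O(\|h\|^3+\mu^2). \tag{3.13}$$

Consider an orbit which starts sufficiently near $(\hat p,0,0)$ with $\mu_0^2<a_0^3$, where $a_k=a(h_k)$. The inequality $\mu^2<a^3$ is preserved, because it implies $a^+=a(1+O(a))$, while $\mu^+\le\mu/2$. By (3.13),

$$\frac1{a_{k+2}}=\frac1{a_k}+6+O(a_k),\qquad \frac{h_{k+2}}{a_{k+2}}=\frac{h_k}{a_k}+O(a_k^2). \tag{3.14}$$

Inductively $a_{2l}\le(a_0^{-1}+5l)^{-1}$, so $\sum a_k^2=O(a_0)$. Then $p_k-p_0=O(a_0)$ by (3.7), and the orbit stays where these estimates apply. From (3.14) and $h_{k+1}=-h_k+O(a_k^2)$ we obtain

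$$(-1)^kk\,h_k\to g,\qquad a(g)=\frac13,\qquad g=\frac{h_0}{3a_0}+O(a_0). \tag{3.15}$$

Now take any run. If $\mu_k^2<a_k^3$ for arbitrarily large $k$, we apply the preceding argument from such an index, and the first two assertions of (3.15) follow. Otherwise $h_k$ tends to zero geometrically, and the first holds with $g=0$. In both cases (2.5) gives

$$k^2\sigma_k\to-Q(g),\qquad k^2\bar v_B^{(k)}\to0.$$

Let $t$ be the midpoint of $\min_jg_j$ and $\max_jg_j$. Then $0\le(g_j-t)^2\le1/36$. Since $e,g\in L$,

$$\|Q(g)\|=\Big\|(I-\Pi)\Big((g-te)^2-\frac e{72}\Big)\Big\|\le\frac{\sqrt q}{72}.$$

This proves (3.4).

Finally, let $\hat g\in H$ satisfy $a(\hat g)=1/3$. By the last assertion of (3.15), for each neighborhood of $\hat g$ there is a nonempty open set of starting points whose $g$ lies in that neighborhood. If S fails, we can choose $\hat g$ with $Q(\hat g)\ne0$. In (3.5), the choice $\hat g=(1,-1,0,0)^T/6$ gives $Q(\hat g)=(1,1,-1,-1)^T/72$, whose norm is $\sqrt q/72$. ∎

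## § 4. Estimates of Arbitrary Order

Extrapolation along barrier trajectories is classical [3], and a nonlinear sequence transformation has been applied to affine scaling in [7]. Here we use the fact that the linear part of (3.6) does not involve $A$, $b$ or $c$. Richardson extrapolation can then be carried out with weights fixed in advance, although the iteration is only piecewise smooth.

Let $0<\alpha<2/3$. Let $\Gamma$ be the set of nonzero products of one or more factors, each equal to $\beta$ or $\rho$. For a prescribed order $\kappa\ge1$, define the polynomial

$$\Phi(t)=\prod_{\gamma\in\Gamma,\ \gamma\ge\beta^\kappa}\left(\frac{t^2-\gamma^2}{1-\gamma^2}\right)^{\lfloor\log\gamma/\log\theta\rfloor}=\sum_{i=0}^{\ell}\Phi_it^i. \tag{4.1}$$

The product is finite and depends only on $\alpha$ and $\kappa$, and $\Phi(1)=1$.

**Theorem 4.1.** *Let $0<\alpha<2/3$ and $\kappa\ge1$. For every problem satisfying the assumptions of § 2 and every starting point,*

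$$\sum_{i=0}^{\ell}\Phi_i\,\bar y^{(k-\ell+i)}=y^*+O(\delta_k^\kappa),\qquad \sum_{i=0}^{\ell}\Phi_i\,x^{(k-\ell+i)}=x^*+O(\delta_k^\kappa). \tag{4.2}$$

*The implied constants may depend on the problem and the starting point, as well as on $\alpha$ and $\kappa$.*

*Proof.* For $i=1,2$, let $\mathcal E_i$ consist of the finite linear combinations of the sequences

$$k^j(\pm\gamma)^k,\qquad \gamma\in\Gamma,\quad j=0,1,2,\dots,\quad \gamma\le\theta^{j+i}.$$

For vector sequences, membership is understood componentwise. These spaces have four properties.

(a) Every member of $\mathcal E_1$ is $O(\theta^k)$. The product of two members lies in $\mathcal E_2$, and $\mathcal E_2\subset\mathcal E_1$.

(b) The maximum of finitely many members of $\mathcal E_1$ agrees with a member of $\mathcal E_1$ for large $k$. Indeed, on the even integers the difference of two members either vanishes or eventually has the sign of its leading term. So one member is maximal for all large even $k$, and likewise one for all large odd $k$. These two are joined by the factors $(1\pm(-1)^k)/2$.

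(c) If $f\in\mathcal E_2$ and $\nu$ is real, the recurrence $u_{k+1}=\nu u_k+f_k$ has a solution in $\mathcal E_1$. This holds because the usual particular solution raises the power of $k$ by at most one.

(d) Let $\nu\in\{1,\beta,\lambda\}$, and let $0<\varepsilon<1$ with $\varepsilon\ne|\nu|$. If $u_k\to0$ and $u_{k+1}=\nu u_k+O(\varepsilon^k)$, then $u\in\mathcal E_1+O(\varepsilon^k)$. For $|\nu|<\varepsilon$, summation gives $u_k=O(\varepsilon^k)$. For $|\nu|>\varepsilon$, it gives $u_k=C\nu^k+O(\varepsilon^k)$, with $C=0$ if $\nu=1$.

Put $\eta_k=\xi_k-(x_B^*,0,0)$. We claim that

$$\eta\in\mathcal E_1+O(\varepsilon^k)\quad\text{for every }\varepsilon>0. \tag{4.3}$$

This is true for $\varepsilon=\theta$, by (3.7) and $\zeta_k=O(\theta^k)$. Suppose it is true for some $\varepsilon\le\theta$. Taylor's formula, taken to sufficiently high order, and (a) show that each $s_j(\xi_k)$ lies in $\mathcal E_1+O(\varepsilon^k)$. By (b), so does their maximum. The Taylor series of $F$ has no constant or linear term, so

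$$E(\xi_k)\in\mathcal E_2+O((\theta\varepsilon)^k).$$

Choose $\varepsilon'\in(\theta\varepsilon,\sqrt\theta\,\varepsilon)$ different from $\beta$ and $\rho$. In each component of (3.6), subtract the solution given by (c) and apply (d). This proves the claim for $\varepsilon'$, and repetition gives (4.3).

Since $x$ and $\bar y$ are analytic in $\xi$, both $x^{(k)}-x^*$ and $\bar y^{(k)}-y^*$ lie in $\mathcal E_1+O(\beta^{\kappa k})$. Consider a term $k^j(\pm\gamma)^k$ of either expansion. If $\gamma\ge\beta^\kappa$, then $\pm\gamma$ is a root of $\Phi$ of multiplicity at least $j+1$, and the combination in (4.2) annihilates the term. If $\gamma<\beta^\kappa$, the term is $O(\beta^{\kappa k})$. As $\Phi(1)=1$ and $\delta_k\asymp\beta^k$, (4.2) follows. ∎

The polynomial (4.1) is not meant to have the lowest possible degree. For example, let $\alpha=3/5$, so that $\beta=2/5$ and $\rho=1/2$. On a problem which fails S, the estimate $\bar y^{(k)}$ has order $\omega=1.51\ldots$ from almost every starting point. Since $\rho^3<\beta^2$, (2.5) and (3.12) show that the two-term combination

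$$\tfrac13\big(4\bar y^{(k)}-\bar y^{(k-1)}\big)$$

is of second order for every problem and starting point.

Theorem 4.1 does not extend to $\alpha=2/3$. There, any fixed combination of consecutive $\sigma_k$ with weights summing to one has the same leading term $-Q(g)/k^2$, which by Theorem 3.3 need not vanish.
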